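\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Pw}{\mathbf{P}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A Converse Passivity Theorem for\\ Signed Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks when a signed network with static nonlinear edges reaches agreement whichever passive systems are placed on its nodes. Suppose that the edge functions are continuous, odd and piecewise $C^2$, and that those which are constant on no interval connect the graph. We prove that agreement holds for all damped passive linear nodes with integral action if and only if the edges never supply net power and admit no equilibrium outside the agreement space. The number of negative edges is arbitrary. For merely continuous edge functions and maximal equilibrium-independent passive (MEIP) nodes with radially unbounded storage, positive power outside the agreement space is sufficient and nonnegative power is necessary. We then add one negative edge to a connected network of odd monotone edges. The equivalent edge function, which governs integrators, can overestimate the negative edge that passive nodes tolerate, and we find the exact worst-case factor. It is $3/4$ for edges that are concave on the positive axis, it is $1$ only for a common power law, and in general it can be arbitrarily small. Finally, we show that a linear node with integral action can be placed among linear integrators without ever invalidating the strict equivalent edge test if and only if it is negative imaginary.
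\end{abstract}
\begin{IEEEkeywords}
Converse theorems, negative imaginary systems, nonlinear circuits, passivity, signed networks.
\end{IEEEkeywords}

\section{Introduction}

A network of cooperating agents can survive a certain amount of antagonism, and a basic problem for \emph{signed networks} is to say how much. For single integrators with linear edges the answer is known. One negative edge is tolerated exactly when its magnitude is below the inverse of the effective resistance between its ends~\cite{Zelazo2014,Zelazo2017}, and multiport versions of this test handle several negative edges~\cite{WChen2021}.

Chen, Zelazo, Wang and Shen~\cite{Chen2020} posed the problem for nonlinear edges and for the \emph{maximal equilibrium-independent passive} (MEIP) nodes of~\cite{Burger2014}. They replaced effective resistance by an \emph{equivalent edge function}, and showed that integrators agree when this function dominates the negative edge. They left open what the equivalent function should be for general MEIP nodes. Later work has treated the static terminal behavior of nonlinear and signed networks~\cite{Schaft2024,Franci2025}, and sufficient conditions for heterogeneous agents with sector-bounded couplings~\cite{Su2026}.

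The usual passivity argument~\cite{Arcak2007,Burger2014} gives agreement when the edges, taken together, dissipate power. For linear edges this is the effective resistance test. For nonlinear edges it can be more demanding than the test of~\cite{Chen2020}, because a resistive circuit minimizes its cocontent and not its power~\cite{Millar1951}. The question is whether the difference reflects real instability or only the choice of Lyapunov function.

Answering it requires a converse passivity theorem. Such theorems are known for linear one-ports~\cite{Colgate1988}, and for classes of linear systems tested against nonlinear passive environments~\cite{Khong2018}. There is also an energy extraction argument for nonlinear systems~\cite{Stramigioli2015}. Converse results for networks are listed as future work in~\cite{Khong2018}. In a network the environment is heavily constrained. The nodes are scalar and uncoupled, so each must absorb power separately. If they are linear and time invariant, each must do so at every harmonic separately. If they contain integrators, they cannot draw a constant flow.

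We show that the converse holds in spite of these constraints. Our contributions are the following.
\begin{itemize}
\item[i)] For odd edge functions satisfying Assumption~\ref{as:edge}, we give a necessary and sufficient condition for agreement with all damped passive linear nodes with integral action (Theorem~\ref{th:linear}). If single integrators agree but the edges can supply power, we construct finite-dimensional linear passive nodes that oscillate, with impulse responses arbitrarily close to that of a single integrator. For arbitrary continuous edges we give a simpler converse with nonlinear MEIP nodes (Theorem~\ref{th:meip}).
\item[ii)] For one edge added to a connected monotone network, we identify the equivalent function for MEIP nodes (Corollary~\ref{co:equiv}). For odd edges we compute its worst-case ratio to the equivalent edge function (Theorem~\ref{th:gap}). The ratio plays the role of an inverse price of anarchy, and its analysis adapts arguments from selfish routing~\cite{RT2002,Roughgarden2003,Correa2004}.
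\item[iii)] We prove that the linear nodes with integral action which can always be placed among linear integrators under the strict test of~\cite{Chen2020} are exactly the negative imaginary ones (Theorem~\ref{th:ni}). Every other such node oscillates in a five-node network with one linear negative edge. The converse negative imaginary theorems of~\cite{Khong2023} concern linear loops, whereas this effect relies on the nonlinearity of the positive edges.
\end{itemize}

Section~\ref{sec:model} introduces the model and the classes of nodes. Section~\ref{sec:passive} proves the converse theorems. Section~\ref{sec:equiv} treats equivalent functions, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Preliminaries}
The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and connected, with $n\ge2$ nodes and incidence matrix $E$. The \emph{agreement space} is $\A=\operatorname{span}\{\one\}$. We write $\jj=\sqrt{-1}$. A signal is \emph{antiperiodic} if $v(t+\pi)=-v(t)$. It then has only odd harmonics, given by $\hat v(m)=\frac1\pi\int v(t)e^{-\jj mt}dt$ over any interval of length $\pi$.

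\section{Signed Networks of Passive Nodes}\label{sec:model}
This section recalls the model of~\cite{Chen2020} and collects the Lyapunov arguments that we need.

\subsection{The Network Model}
The network $(\mathcal G,\Sigma,\Pi)$ has single-input single-output nodes and static edges,
\begin{align}
&\Sigma_i:\ \dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i),\label{eq:node}\\
&\zeta=E^Ty,\qquad \Pi_k:\ \mu_k=\psi_k(\zeta_k),\qquad u=-E\mu .\label{eq:edge}
\end{align}
All functions are continuous and $\psi_k(0)=0$. We call $\zeta$ the \emph{tension} and $\mu$ the \emph{flow}. Edge $k$ is \emph{positive} if $x\psi_k(x)\ge0$ for all $x$, and \emph{negative} if the reverse inequality holds. An edge may be neither.

Stacking the edge functions in $\Psi$, we have $u=-L(y)$ with $L(y)=E\Psi(E^Ty)$. Note that $\one^TL=0$ and $L(y+c\one)=L(y)$. The \emph{cocontent} and the \emph{power} of the edges are
\[
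\G(y)=\sum_k\int_0^{\zeta_k}\psi_k(x)\,dx,\qquad \Pw(y)=\sum_k\zeta_k\psi_k(\zeta_k).
\]
Thus $\nabla\G=L$ and $\Pw(y)=y^TL(y)$.

The network \emph{reaches agreement} if every maximal solution exists for all $t\ge0$ and has $\zeta(t)\to0$.

\begin{definition}[\cite{Burger2014}]
Node $i$ is \emph{MEIP} if its steady-state input-output pairs form a maximal monotone relation $\sigma_i$, and each $(\mathrm u,\mathrm y)\in\sigma_i$ has a storage function $S_i\ge0$ with $\dot S_i\le(u_i-\mathrm u)(y_i-\mathrm y)$.
\end{definition}

\begin{assumption}\label{as:node}
All nodes are MEIP. For some $\beta\in\R$, the pair $(0,\beta)$ lies in every $\sigma_i$, and its storage functions are $C^1$ and radially unbounded.
\end{assumption}

Solutions need not be unique, so we use the invariance principle in the following form. Suppose a continuous function $V$ is nonincreasing along a bounded solution. By the Arzel\`a--Ascoli theorem, any sequence of its translates by times tending to infinity has a subsequence converging to a bounded solution on $\R$ along which $V$ is constant. If all these \emph{limiting solutions} have $\zeta\equiv0$, then $\zeta(t)\to0$.

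\subsection{Linear Nodes}
\begin{definition}
An \emph{integrating node} is a minimal realization of
\[
H(s)=\gamma/s+H^0(s),\qquad\gamma>0,
\]
where $H^0$ is real rational, strictly proper, and has all its poles in the open left half plane. It is
\begin{itemize}
\item[i)] \emph{damped passive} if $\re H(\jj\omega)>0$ for all $\omega>0$;
\item[ii)] \emph{negative imaginary} (NI) if $\im H(\jj\omega)\le0$ for all $\omega>0$, and \emph{strictly NI} if this inequality is strict~\cite{Lanzon2008}.
\end{itemize}
\end{definition}
We use the realization $\dot x=\gamma u$, $\dot\xi=A\xi+Bu$, $y=x+C\xi$. Every integrating node has the steady-state relation $\{0\}\times\R$. The \emph{linear integrators} $\gamma/s$ are strictly NI. The node $1/s+1/(s+1)$ is both strictly NI and damped passive.

\begin{lemma}\label{le:kyp}
Let a minimal, asymptotically stable linear system have state $\xi$, scalar input $u$, scalar output $v$ and transfer function $Z$. Suppose $\re Z(\jj\omega)$ is nonnegative and not identically zero. Then there are a positive definite quadratic form $Q(\xi)$ and a linear map $\ell(\xi,u)$ with $\dot Q=uv-|\ell|^2$. On a bounded trajectory defined on $\R$ with $\ell\equiv0$, the input is a linear combination of functions $e^{\jj\omega t}$ with $\re Z(\jj\omega)=0$.
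\end{lemma}
\begin{IEEEproof}
The first claim is the positive real lemma~\cite{Khalil}. The transfer function $W$ from $u$ to $\ell$ satisfies $|W(\jj\omega)|^2=\re Z(\jj\omega)$. Let $D$ be the greatest common divisor of the entries of $\det(sI-A)W(s)$, where $A$ is the state matrix. If $\ell\equiv0$, then $D(d/dt)u=0$ in the sense of distributions. The bounded solutions of this equation have the stated form.
\end{IEEEproof}

Taking $Z=H^0$ shows that damped passive nodes satisfy Assumption~\ref{as:node}, with storage $(x-\mathrm y)^2/(2\gamma)+Q(\xi)$. Taking $Z=sH$ gives the next result. Its proof is the familiar energy argument for counterclockwise and NI systems~\cite{Angeli2006,Shi2026}.

\begin{proposition}\label{pr:ni}
Suppose $L\ne0$ outside $\A$ and $\G$ is radially unbounded on $\one^\perp$. If all nodes are integrating and NI, and all but at most one are strictly NI, then the network reaches agreement.
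\end{proposition}
\begin{IEEEproof}
The map from $u_i$ to $\dot y_i$ has transfer function $Z_i=sH_i$ and the minimal realization $(A_i,B_i,C_iA_i,\gamma_i+C_iB_i)$. We have $\re Z_i(\jj\omega)=-\omega\im H_i(\jj\omega)\ge0$ and $Z_i(0)=\gamma_i>0$. Since $\dot\G=-u^T\dot y$, Lemma~\ref{le:kyp} gives
\begin{equation}\label{eq:ni}
\frac{d}{dt}\Big(\G(y)+\sum_iQ_i(\xi_i)\Big)=-\sum_i|\ell_i|^2 .
\end{equation}
The variables $(\zeta,\xi)$ obey an autonomous equation and remain bounded. On a limiting solution, $u_i\equiv0$ at each strictly NI node. As $\one^Tu=0$, all inputs vanish. Hence $L(y)=0$ and $\zeta=0$.
\end{IEEEproof}

\begin{lemma}\label{le:static}
\begin{itemize}
\item[i)] If the network reaches agreement for some choice of integrating NI nodes, then $L\ne0$ and $\G>0$ outside $\A$.
\item[ii)] If $\G>0$ outside $\A$ and $d\in\one^\perp$, then for small $\epsilon>0$ there are points $a_\epsilon$ with $L(a_\epsilon)=\epsilon d$, and $a_\epsilon\to0$ as $\epsilon\to0$.
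\end{itemize}
\end{lemma}
\begin{IEEEproof}
i) A zero of $L$ gives a constant solution, so it lies in $\A$. If $\G(y)<0$, then by~\eqref{eq:ni} a solution starting from $y$ with $\xi=0$ cannot approach $\A$. Thus $\G\ge0$, and every zero of $\G$ is a zero of $L$.

ii) Let $a_\epsilon$ minimize $\G(y)-\epsilon d^Ty$ over the closed unit ball of $\one^\perp$. Then $\G(a_\epsilon)\le\epsilon|d|$, so $a_\epsilon\to0$. For small $\epsilon$ the minimizer is interior, and $L(a_\epsilon)=\epsilon d$.
\end{IEEEproof}

\section{Agreement for All Passive Nodes}\label{sec:passive}
We first allow nonlinear nodes, and then turn to the harder case of linear ones.

\subsection{MEIP Nodes}
\begin{theorem}\label{th:meip}
Consider the network~\eqref{eq:node}--\eqref{eq:edge}.
\begin{itemize}
\item[i)] If $\Pw>0$ outside $\A$, it reaches agreement for all nodes satisfying Assumption~\ref{as:node}.
\item[ii)] If $\Pw(a)<0$ for some $a$, it fails to reach agreement for some nodes of order at most four satisfying Assumption~\ref{as:node}.
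\end{itemize}
\end{theorem}
\begin{IEEEproof}
i) This is the standard argument. The sum $V$ of the storage functions satisfies $\dot V\le u^T(y-\beta\one)=-\Pw(y)$. Solutions are bounded, and $\Pw=0$ on limiting solutions.

ii) We may assume that single integrators agree, so that both parts of Lemma~\ref{le:static} apply. Let $\mathcal C\subset\one^\perp\times\R^n$ be the convex cone generated by the vectors
\[
M(y)=\big(L(y),\,(y_iL_i(y))_{i\in\mathcal V}\big).
\]
For $d\in\one^\perp$ and $c\in\R$ we have $M(a_\epsilon+c\one)/\epsilon\to(d,cd)$. So the closure of $\mathcal C$ contains the hyperplane $\one^\perp\times\one^\perp$. It also contains $M(a)$, and hence the half-space $\{(d,d'):\one^Td'\le0\}$. Therefore $(0,-\one)$ is interior to $\mathcal C$, and so is interior to the cone generated by finitely many vectors $M(a^\nu)$.

Take a smooth closed curve that pauses at each $a^\nu$, and let $M_0$ be the time integral of $M$ along it. For large $\tau$ we can write $\tau(0,-\one)-M_0=\sum_\nu t_\nu M(a^\nu)$ with $t_\nu\ge0$. Prolong the pause at $a^\nu$ by $t_\nu$. This gives a smooth periodic signal $y$, of period $2\pi/\omega$ say, such that $u=-L(y)$ satisfies
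\[
\oint u_i\,dt=0,\qquad\oint u_iy_i\,dt=\tau>0\qquad(i\in\mathcal V).
\]

To realize $(u_i,y_i)$ we use a modulated energy store, in the spirit of~\cite{Stramigioli2015}. Its state is $(x,r,\theta)\in\R^2\times\mathbb C$, and
\begin{gather*}
\dot x=u_i,\qquad\dot r=-\alpha r+g(\theta)u_i,\qquad\dot\theta=\jj\omega\theta,\\
y_i=x+g(\theta)r .
\end{gather*}
For $\alpha>0$ and continuous $g$, the steady-state relation is $\{0\}\times\R$. The storage $\frac12((x-\mathrm y)^2+r^2+|\theta|^2)$ has derivative $u_i(y_i-\mathrm y)-\alpha r^2$, so Assumption~\ref{as:node} holds.

Set $x(t)=\int_0^tu_i$, which is periodic. The function $u_i(y_i-x)$ has positive mean. Let $v$ be the periodic solution of $\dot v=-2\alpha v+2u_i(y_i-x)$. As $\alpha\to0$, $\alpha v$ tends uniformly to that mean, so $v>0$ for small $\alpha$. Put $r=\sqrt v$, define $g(e^{\jj\omega t})=(y_i(t)-x(t))/r(t)$, and extend $g$ continuously to $\mathbb C$. The node then has the trajectory $(u_i,y_i)$. Since $u\not\equiv0$, the periodic tension does not tend to zero.
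\end{IEEEproof}

\subsection{Linear Passive Nodes}
The nodes above carry a clock and move energy between frequencies. Linear time-invariant nodes cannot do this. We now show that they nevertheless impose the same condition on the edges.

\begin{assumption}\label{as:edge}
Every $\psi_k$ is odd, continuous, and $C^2$ outside a finite set. The edges whose functions are constant on no interval form a connected spanning subgraph.
\end{assumption}
Oddness means that an edge function does not depend on the orientation of the edge.

\begin{theorem}\label{th:linear}
Consider the coupling~\eqref{eq:edge} under Assumption~\ref{as:edge}.
\begin{itemize}
\item[i)] The network reaches agreement for every choice of damped passive integrating nodes if and only if
\[
\Pw\ge0\ \text{on }\R^n\quad\text{and}\quad L\ne0\ \text{outside }\A .
\]
\item[ii)] Suppose $\G>0$ outside $\A$ and $\Pw$ takes a negative value. For every $\epsilon>0$ there are damped passive integrating nodes, with impulse responses in $[1-\epsilon,1+\epsilon]$ for all $t\ge0$, for which the network has a periodic solution with nonconstant tension.
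\end{itemize}
\end{theorem}

The proof uses two lemmas. The first finds a point at which the edges supply power, and near which a small oscillation delivers power to every node.

\begin{lemma}\label{le:point}
Suppose Assumption~\ref{as:edge} holds and $\Pw$ takes a negative value. Then there are $a,v\in\R^n$ such that $\Pw(a)<0$, the map $L$ is $C^2$ near $a$, and its Jacobian $J$ at $a$ satisfies $v_i(Jv)_i<0$ for all $i$.
\end{lemma}
\begin{IEEEproof}
Choose $a_0$ with $\Pw(a_0)<0$ and no zero tension. Only finitely many points $sa_0$ have a tension in one of the exceptional sets of Assumption~\ref{as:edge}. The function $f(s)=a_0^TL(sa_0)$ has $f(0)=0>f(1)$. Between its last zero in $[0,1]$ and $1$ there is therefore a nonexceptional $s$ with $f(s)<0$ and $f'(s)<0$. At $a=sa_0$ we have $\Pw(a)<0$, and the symmetric matrix $J$ has a negative eigenvalue.

These properties persist near $a$. If $\psi_k$ is constant on no interval, then $\psi_k'\ne0$ on an open dense set. After moving $a$ slightly, we may thus assume that $J$ is irreducible.

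Consider the nonzero vectors $v$ with $v_i(Jv)_i<0$ for all $i$ in the support of $v$. An eigenvector for a negative eigenvalue is one of them. Take one with maximal support $S$. If $S\ne\mathcal V$, then $J_{il}\ne0$ for some $i\notin S$ and $l\in S$. Change $v_l$ slightly so that $(Jv)_i\ne0$, and then give $v_i$ a small value of the opposite sign. This enlarges the support, a contradiction.
\end{IEEEproof}

The second lemma is the main step. A square wave between $-a$ and $a$ makes the edges supply power at every odd harmonic. However, this power need not reach every node, and truncating the wave can spoil the harmonics near the cutoff. We correct the first defect with a large signal common to all nodes. We correct the second by covering the high harmonics with a weak random signal in the direction $v$.

\begin{lemma}\label{le:signal}
Under the hypotheses of Theorem~\ref{th:linear}~ii), there are $N\ge1$ and a real antiperiodic trigonometric polynomial $y^\circ$ of degree at most $N$ such that
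\begin{equation}\label{eq:harm}
\re\Big(\hat y^\circ_i(m)\,\overline{\widehat{L_i(y^\circ)}(m)}\Big)<0
\end{equation}
for every node $i$ and every odd $m$ with $1\le m\le N$.
\end{lemma}
\begin{IEEEproof}
Take $a,v,J$ from Lemma~\ref{le:point}, and put $b=L(a)$.

\emph{Step 1: the transition.} The vector $d$ with $d_i=a_ib_i-\Pw(a)/n$ lies in $\one^\perp$. By Lemma~\ref{le:static}, there are $a'$ and $\lambda>0$ with $2\lambda L(a')=d$. Let $\Gamma:\R\to\R^n$ be smooth, with $\Gamma(\tau)=\sign(\tau)a$ for $|\tau|\ge1$. Let it run along the segments from $-a$ to $a'$ and from $a'$ to $a$, resting at $a'$ for most of $[-1,1]$. With $g=\int_{-1}^1L(\Gamma(\tau))\,d\tau$, the vector $\lambda g$ is then as close to $d$ as we wish. Fix $\Gamma$ so that
\begin{equation}\label{eq:share}
a_ib_i-\lambda g_i<0\qquad(i\in\mathcal V).
\end{equation}

Let $w\to0^+$, and set $K=w^{-0.95}$ and $N=w^{-1.05}$. Below, $m$ is odd with $1\le m\le N$, and all estimates are uniform in $m$ and $t$. Write $s_m=2/(\jj\pi m)$ for the harmonics of $\sign(\sin t)$.

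Let $\bar y$ be the smooth antiperiodic signal equal to $\Gamma(t/w)$ for $|t|\le\pi/2$. Its $m$-th harmonic is $s_ma+O(w)$. Its $l$-th derivative has $L^1$ norm $O(w^{1-l})$. Hence, for $l\ge2$, its Fourier sum $\bar y_N$ over harmonics of order at most $N$ differs from it by $O((Nw)^{1-l})$. Taking $l=41$ gives $\bar y_N-\bar y=O(w^2)$.

\emph{Step 2: the high harmonics.} With independent uniform phases $\phi_m$, put
\[
r(t)=2w^{0.9}\sum_{K<m\le N}\cos(mt+\phi_m).
\]
By Hoeffding's inequality~\cite{BLM}, for fixed $t$ the event $|r(t)|>w^{1/3}/2$ has probability at most $2\exp(-cw^{-1/12})$, with a constant $c>0$. Since $|\dot r|\le2N^2$, a union bound over a grid of size polynomial in $1/w$ shows that $\|r\|_\infty\le w^{1/3}$ with probability tending to one.

Define $R(x)=L(a+xv)-b-xJv$ for $|x|\le w^{1/3}$, and extend $R$ continuously by constants. It is $O(w^{2/3})$ and has Lipschitz constant $O(w^{1/3})$. Let
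\[
X_m=\frac1\pi\int_0^\pi R(r(t))e^{-\jj mt}dt .
\]
The law of $r(t)$ does not depend on $t$. Thus $\mathbb EX_m=s_m\bar R$ for a \emph{real} vector $\bar R=o(1)$.

By Parseval's identity, $X_m$ is a Lipschitz function of the phase vector in the Euclidean norm, with constant $O(w^{1/3+0.9})$. A uniform phase is a Lipschitz function of a standard Gaussian variable. A real $\kappa$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\kappa^2)}$~\cite{BLM}. Hence $|X_m-s_m\bar R|>w^{1.2}$ has probability $O(\exp(-cw^{-1/15}))$. For small $w$ we can therefore fix the phases so that
\[
\|r\|_\infty\le w^{1/3},\qquad X_m=s_m\bar R+o(w)\quad\text{for all }m .
\]

\emph{Step 3: the flows.} Put $y=\bar y_N+rv$ and $\tilde y=\sign(\sin t)a+rv$. Since $L$ is odd, $L(y)$ and $L(\tilde y)$ are antiperiodic. Integration over $(0,\pi)$ gives
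\[
\widehat{L(\tilde y)}(m)=s_mb+\hat r(m)Jv+X_m .
\]
For $w\le|t|\le\pi/2$, the difference $L(y)-L(\tilde y)$ is $O(w^2)$, because $L$ is Lipschitz near $\pm a$. For $0<|t|<w$ it equals $L(\Gamma(t/w))-\sign(t)b+o(1)$, by uniform continuity. Consequently
\begin{align*}
\hat y(m)&=s_ma+\hat r(m)v+O(w),\\
\widehat{L(y)}(m)&=s_m(b+\bar R)+\hat r(m)Jv+\tfrac w\pi\,\tilde g(m),
\end{align*}
where $\tilde g(m)=O(1)$. For $m\le K$ we have $mw\to0$, and so $\tilde g(m)=g+o(1)$.

If $m>K$, then $|\hat r(m)|=w^{0.9}$, while the other terms are $O(w^{0.95})$. The expression in~\eqref{eq:harm}, evaluated for $y$, equals $w^{1.8}(v_i(Jv)_i+o(1))$ and is negative.

\emph{Step 4: the low harmonics.} Let $y^\circ=y+c(t)\one$, where the real trigonometric polynomial $c$ has $\hat c(m)=-2\jj\lambda s_m/(mw)$ for $m\le K$ and no other positive harmonics. Then $L(y^\circ)=L(y)$, and the harmonics above $K$ are unchanged. For $m\le K$,
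\begin{align*}
\hat y^\circ_i(m)/s_m&=a_i+o(1)-\jj\,\tfrac{2\lambda}{mw},\\
\widehat{L_i(y^\circ)}(m)/s_m&=b_i+\bar R_i+\jj\,\tfrac{mw}2\,(g_i+o(1)).
\end{align*}
The number $b_i+\bar R_i$ is real, so its product with the large imaginary term has zero real part. The expression in~\eqref{eq:harm} is therefore $|s_m|^2(a_ib_i-\lambda g_i+o(1))$, which is negative by~\eqref{eq:share}. A sufficiently small $w$ completes the proof.
\end{IEEEproof}

We turn this signal into an exact solution by a fixed point argument of the kind used to justify harmonic balance~\cite{Bergen1971}. Here the nodes are determined together with the solution.

\begin{IEEEproof}[Proof of Theorem~\ref{th:linear}]
We begin with ii). Fix $y^\circ$ and $N$ from Lemma~\ref{le:signal}. Let $\mathcal B$ be a closed ball about $y^\circ$ in the space of continuous antiperiodic signals with the supremum norm. For $y\in\mathcal B$, put $u=-L(y)$ and
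\[
\alpha_{im}+\jj\beta_{im}=\hat u_i(m)/\hat y^\circ_i(m)\qquad(m\le N\text{ odd}).
\]
These numbers are bounded and depend continuously on $y$. By~\eqref{eq:harm}, if $\mathcal B$ is small, the $\alpha_{im}$ have a positive lower bound on $\mathcal B$. For $\eta>0$ define
\begin{align*}
Z_{im}(s)&=\frac{\eta^2s}{s^2+\eta^2\alpha_{im}s+m^2-\eta^2m\beta_{im}},\\
H_i(s)&=\frac\eta s+\sum_mZ_{im}(s).
\end{align*}
For small $\eta$ each $Z_{im}$ is stable, and $\re(1/Z_{im}(\jj\omega))=\alpha_{im}$. Thus $H_i$ is damped passive. Moreover, uniformly on $\mathcal B$,
\[
Z_{im}(\jj m)=\frac1{\alpha_{im}+\jj\beta_{im}},\qquad Z_{im}(\jj l)=O(\eta^2/l)
\]
for positive integers $l\ne m$.

Let $\mathcal T(y)$ be the antiperiodic signal with harmonics $H_i(\jj l)\hat u_i(l)$. These differ from $\hat y_i^\circ(l)$ by $O(\eta/l)\,\hat u_i(l)$. Hence $\mathcal T(y)-y^\circ$ has norm $O(\eta)$ in the periodic Sobolev space $W^{1,2}$. For small $\eta$, the map $\mathcal T$ therefore sends $\mathcal B$ into a compact subset of $\mathcal B$. Each harmonic of $\mathcal T(y)$ is continuous in $y$, so by this compactness $\mathcal T$ is continuous. Schauder's theorem gives a fixed point $y$.

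Freeze the $H_i$ at their values for this $y$. The input $u_i$ has zero mean, so node $i$ has a periodic trajectory with input $u_i$ and output $y_i$. Together these form a periodic solution of the network. Its tension is nonconstant because $\hat u_i(1)\ne0$.

Each $Z_{im}$ is the velocity response of a damped oscillator, so its impulse response is at most $\eta^2$ in modulus. Replacing every $H_i(s)$ by $H_i(\eta s)$ only rescales time. The new impulse responses lie within $N\eta$ of $1$, which proves ii).

For necessity in i), apply Lemma~\ref{le:static} to the nodes $1/s+1/(s+1)$. It gives $L\ne0$ and $\G>0$ outside $\A$. Part ii) then forces $\Pw\ge0$.

For sufficiency, apply Lemma~\ref{le:kyp} to each $H_i^0$. The function $V=\sum_i(x_i^2/(2\gamma_i)+Q_i(\xi_i))$ satisfies $\dot V=-\Pw(y)-\sum_i|\ell_i|^2$, so solutions are bounded. On a limiting solution each $u_i$ is constant. Since $\dot x_i=\gamma_iu_i$ and $x_i$ is bounded, $u_i=0$. Hence $L(y)=0$ and $\zeta=0$.
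\end{IEEEproof}

\begin{remark}
In circuit terms, each constructed node is a capacitor in series with finitely many parallel RLC resonators. Theorem~\ref{th:linear} shows that no Lyapunov function or multiplier can relax the power condition while covering all such nodes.
\end{remark}

\section{Equivalent Functions for Passive Nodes}\label{sec:equiv}
We now specialize to the circuit setting of~\cite{Chen2020}. Call an edge function \emph{monotone} if it is an increasing bijection of $\R$ that vanishes at zero. Throughout this section, one edge $\hat k=(p,q)$ is arbitrary, and the others are monotone and form a connected spanning subgraph. The incidence matrix, cocontent and power of this subgraph are $E_>$, $\G_>$ and $\Pw_>$. We write $z=y_p-y_q$.

\subsection{The Power-Equivalent Edge Function}
For given $z$, the cocontent $\G_>$ is minimized by a unique tension $\zeta^*$, the \emph{operating point}. Its flow satisfies
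\begin{equation}\label{eq:op}
E_>\mu^*=\bar\psi_{pq}(z)(\mathbf e_p-\mathbf e_q).
\end{equation}
This defines the \emph{equivalent edge function} $\bar\psi_{pq}$, and the minimum cocontent is $\int_0^z\bar\psi_{pq}$~\cite[Propositions~3 and~4]{Chen2020}. We say that the network \emph{passes the equivalent edge test} if, for some $c>0$,
\begin{equation}\label{eq:test}
z\big(\bar\psi_{pq}(z)+\psi_{\hat k}(z)\big)\ge cz^2\qquad(z\in\R).
\end{equation}
This is a strict form of the agreement condition for integrators in~\cite[Corollary~5]{Chen2020}.

\begin{definition}
The \emph{power-equivalent edge function} is
\[
\underline\psi_{pq}(z)=\frac1z\min\{\Pw_>(y):y_p-y_q=z\},\qquad z\ne0 .
\]
\end{definition}
The minimum of $\Pw$ for given $z\neq0$ is $z(\underline\psi_{pq}(z)+\psi_{\hat k}(z))$. When $z=0$, we have $\Pw=\Pw_>$, which is positive outside $\A$. Theorems~\ref{th:meip} and~\ref{th:linear} thus give the following answer to the question in~\cite{Chen2020}.

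\begin{corollary}\label{co:equiv}
If $z(\underline\psi_{pq}(z)+\psi_{\hat k}(z))>0$ for all $z\ne0$, the network reaches agreement for all nodes satisfying Assumption~\ref{as:node}. If this expression is negative for some $z$, agreement fails for some such nodes. Under Assumption~\ref{as:edge}, these can be taken linear.
\end{corollary}

\begin{remark}
Suppose the derivatives $(x\psi_k(x))'$, $k\ne\hat k$, exist and are monotone. Then $\Pw_>$ is the cocontent of the network that has these derivatives as edge functions. So $z\underline\psi_{pq}(z)$ can be computed by applying~\cite[Algorithm~1]{Chen2020} to that network and integrating.
\end{remark}

\subsection{Comparison with the Equivalent Edge Function}
Let $\mathcal F$ be a nonempty class of odd monotone functions, closed under positive multiples. Put
\[
\varphi(r)=\inf_{\psi\in\mathcal F,\ x>0}\frac{r\psi(rx)}{\psi(x)},\qquad r\in\R,
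\]
and let $\rho(\mathcal F)$ be the value at $r=1$ of the largest convex minorant of $\varphi$.

\begin{theorem}\label{th:gap}
Suppose all edges other than $\hat k$ belong to $\mathcal F$.
\begin{itemize}
\item[i)] For $z\ne0$ we have $\rho(\mathcal F)\le\underline\psi_{pq}(z)/\bar\psi_{pq}(z)\le1$. The infimum of this ratio over all paths from $p$ to $q$ with edges in $\mathcal F$, and all $z$, is $\rho(\mathcal F)$.
\item[ii)] $\rho(\mathcal F)=1$ if and only if $\mathcal F$ consists of the positive multiples of one power law $\sign(x)|x|^\alpha$.
\item[iii)] Let $b>0$. For the class $\mathcal F_b$ of all odd monotone $\psi$ with $\psi(x)/x^b$ nonincreasing on $x>0$,
\[
\rho(\mathcal F_b)=1-b(1+b)^{-1-1/b}.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
i) By~\eqref{eq:op}, every $\zeta=E_>^Ty$ with $y_p-y_q=z$ satisfies $\sum_k\mu_k^*\zeta_k=z\bar\psi_{pq}(z)$. Taking $\zeta=\zeta^*$ gives the upper bound. On edges with $\zeta_k^*\ne0$, put $r_k=\zeta_k/\zeta_k^*$ and $\theta_k=\mu_k^*\zeta_k^*/(z\bar\psi_{pq}(z))>0$. Then $\sum\theta_k=\sum\theta_kr_k=1$, and Jensen's inequality gives
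\[
\frac{\Pw_>(y)}{z\bar\psi_{pq}(z)}\ge\sum_k\theta_k\varphi(r_k)\ge\rho(\mathcal F).
\]

Conversely, $\rho(\mathcal F)$ is the infimum of $\theta_1\varphi(r_1)+\theta_2\varphi(r_2)$ over convex combinations with $\theta_1r_1+\theta_2r_2=1$. Fix such a combination. For $l=1,2$, choose $(\psi_l,x_l)$ nearly attaining $\varphi(r_l)$, scaled so that $\psi_l(x_l)=1$. Form a path with $n_l$ copies of $\psi_l$. At $z=n_1x_1+n_2x_2$ we have $\bar\psi_{pq}(z)=1$. Let the $n_l$ vary so that $n_lx_l/z\to\theta_l$. The tensions $r_lx_l$, multiplied by a common factor tending to one, then add up to $z$. Their power divided by $z$ tends to $\sum_l\theta_lr_l\psi_l(r_lx_l)$, which proves sharpness.

ii) For one power law, $\varphi(r)=|r|^{1+\alpha}$ is convex, so $\rho=1$. If $\rho=1$, there is $\lambda$ with $\varphi(r)\ge1+\lambda(r-1)$ for all $r$. For $\psi\in\mathcal F$ and $x,x'>0$ this gives
\[
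x'\psi(x')\ge x\psi(x)+\lambda\psi(x)(x'-x).
\]
Thus $x\psi(x)$ has the continuous subgradient $\lambda\psi(x)$. Hence $(x\psi)'=\lambda\psi$, and $\psi$ is a multiple of $x^{\lambda-1}$ on $x>0$.

iii) Here $\varphi(r)=\min\{|r|^{1+b},|r|\}$. The lower bound follows from the definition of $\mathcal F_b$, and it is approached by power laws with exponents in $(0,b]$. An affine minorant of $\varphi$ has slope $\lambda\le1$, and it is nonpositive at $r=1$ if $\lambda\le0$. For $\lambda\in[0,1]$, the best one has value $\lambda-b(\lambda/(1+b))^{1+1/b}$ at $r=1$. This is largest for $\lambda=1$.
\end{IEEEproof}

Combining part i) with Corollary~\ref{co:equiv} gives a sharp margin that does not depend on the graph.

\begin{corollary}\label{co:margin}
Suppose all edges other than $\hat k$ belong to $\mathcal F$. If
\[
-z\psi_{\hat k}(z)<\rho(\mathcal F)\,z\bar\psi_{pq}(z)\qquad(z\ne0),
\]
the network reaches agreement for all nodes satisfying Assumption~\ref{as:node}. For every $c>\rho(\mathcal F)$ there is such a network on a cycle, with $\psi_{\hat k}=-c\bar\psi_{pq}$, in which agreement fails for some of these nodes.
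\end{corollary}

\begin{remark}
The class $\mathcal F_1$ contains all odd monotone functions that are concave on $x>0$, and both classes have $\rho=3/4$. As $b\to\infty$, $\rho(\mathcal F_b)\to0$, so no fixed fraction of $\bar\psi_{pq}$ is always safe. The numbers $1/\rho(\mathcal F_b)$ are the prices of anarchy for polynomial latencies~\cite{RT2002,Roughgarden2003}. The proof of i) follows~\cite{Roughgarden2003,Correa2004}, with tensions in place of flows and paths in place of parallel links. Power laws are similarly singled out by Braess's paradox~\cite{Calvert1993}.
\end{remark}

\subsection{Nodes That Preserve the Equivalent Edge Test}
One can also keep the test~\eqref{eq:test} and restrict the nodes. The property required for this is not passivity.

\begin{theorem}\label{th:ni}
For an integrating node $H$, the following are equivalent.
\begin{itemize}
\item[i)] $H$ is NI.
\item[ii)] Agreement is reached in every network that passes the equivalent edge test, has $H$ at one node, and has linear integrators with arbitrary positive gains at the others.
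\end{itemize}
If $H$ is not NI, there is such a network on five nodes with a periodic solution of nonconstant tension. Its negative edge is linear, and its other edges are odd with slopes between two positive constants.
\end{theorem}
\begin{IEEEproof}
Assume i) and~\eqref{eq:test}. A zero of $L$ is an operating point with $\bar\psi_{pq}(z)+\psi_{\hat k}(z)=0$. It therefore has $z=0$ and lies in $\A$. Also $\G\ge cz^2/2$. On a sublevel set of $\G$ this bounds $z$, hence $\G_>$, and hence all tensions. Proposition~\ref{pr:ni} gives ii).

Now suppose $\im H(\jj\omega)>0$ on a compact interval $\Omega\subset(0,\infty)$ of positive length. We first build a circuit whose edge functions need not vanish at zero, and then recenter it.

\emph{Step 1: three auxiliary functions.} Write $\langle f\rangle$ for the time average of $f(\cos t)$. Let $\nu$ be a zero of the Bessel function $J_0$, so that $\langle e^{\jj\nu x}\rangle=0$. Put $c_0=\langle x\sin\nu x\rangle/\langle\cos^2\nu x\rangle$ and
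\[
g(x)=(1-\eta x+\jj\eta c_0\cos\nu x)e^{\jj\nu x}.
\]
Odd functions have zero average, so $\langle g\rangle=0$. For small $\eta>0$ we have $(|g|^2)'=-2\eta+O(\eta^2)<0$ on $[-3,3]$. Multiply $g$ by a smooth compactly supported cutoff equal to one there, and set $g_i=\re(e^{2\pi\jj i/3}g)$ for $i=1,2,3$. Then
\begin{equation}\label{eq:g}
\sum_ig_i=0,\quad\langle g_i\rangle=0,\quad\sum_ig_ig_i'<0\ \text{ on }[-3,3].
\end{equation}

\emph{Step 2: the static circuit.} Take nodes $p,q,1,2,3$ and the edge functions
\begin{align*}
(p,i):&\quad F_i(x)=x+\epsilon g_i(x)+\sign(x)\max\{|x|-2,0\},\\
(i,q):&\quad \chi x+\beta_i,\\
(p,q):&\quad -\tfrac32x-\textstyle\sum_i\beta_i .
\end{align*}
Here $\epsilon>0$ is small and $(\chi,\beta)$ is near $(1,0)$. Let $x_i(z)$ solve $F_i(x_i)=\chi(z-x_i)+\beta_i$. The total static flow from $p$ to $q$ is
\[
\Delta(z)=\sum_iF_i(x_i(z))-\tfrac32z-\sum_i\beta_i .
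\]
The set $I=\{z:\max_i|x_i(z)|\le2\}$ is a compact interval close to $[-4,4]$.

First let $(\chi,\beta)=(1,0)$. On $I$ we have $2x_i+\epsilon g_i(x_i)=z$, so by~\eqref{eq:g}
\[
\Delta(z)=\frac\epsilon2\sum_ig_i(x_i)=-\frac{\epsilon^2}4\sum_i(g_ig_i')(z/2)+O(\epsilon^3)>0 .
\]
The path through node $i$ has slope $F_i'/(1+F_i')\ge\frac12-O(\epsilon)$. Outside $I$, at least one path has slope $\frac23+O(\epsilon)$. Thus $\Delta'\ge\frac16-O(\epsilon)$ almost everywhere outside $I$.

Fix a small $\epsilon$. For $(\chi,\beta)$ in an open neighborhood $\mathcal U$ of $(1,0)$, we still have $\Delta>0$ on $I$ and $\Delta'\ge\frac18$ outside $I$. Then $\Delta$ has exactly one zero $z_0$, which lies to the left of $I$, and for some $c>0$
\begin{equation}\label{eq:delta}
\Delta(z_0+z)\ge cz\qquad(z\ge0).
\end{equation}
Both $x_i(z)$ and $z-x_i(z)$ increase with $z$ and are close to $-2$ at the left end of $I$. So at $z_0$ these six tensions are below $-3/2$, and $z_0<-3$.

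\emph{Step 3: an oscillation with frozen middle nodes.} Give node $p$ the transfer function $\Lambda H$, and let $C\dot y_q=u_q$ and $\dot y_i=\delta u_i$ for $i=1,2,3$. Start with $\delta=0$, $\beta=0$ and $y_1=y_2=y_3=0$. Since $\sum g_i=0$, for $|y_p|<2$ the remaining equations are linear:
\[
u_p=-\tfrac32(y_p+y_q),\qquad u_q=-\tfrac32y_p+(\tfrac32-3\chi)y_q .
\]
Put $\Theta=\frac32\Lambda H/(1+\frac32\Lambda H)$. There is a solution
\[
y_p=\cos\omega t,\qquad y_q=-\re\big(e^{\jj\omega t}/\Theta(\jj\omega)\big)
\]
provided that
\begin{equation}\label{eq:tune}
3\chi+\jj\omega C=\tfrac32\big(1+\Theta(\jj\omega)\big).
\end{equation}
Use this equation to define $\chi$ and $C$. For $\omega\in\Omega$ we have $\im\Theta(\jj\omega)>0$, so $C>0$. As $\Lambda\to\infty$, $\Theta(\jj\omega)\to1$ uniformly on $\Omega$. Fix $\Lambda$ so large that $(\chi,0)\in\mathcal U$ and $|\Theta(\jj\omega)|>2/3$ throughout $\Omega$.

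Choose $\omega\in\Omega$ so that, for all integers $m\ge2$,
\begin{equation}\label{eq:nonres}
\begin{gathered}
1+\tfrac32\Lambda H(\jj m\omega)\ne0,\\
\im\Theta(\jj m\omega)\ne m\im\Theta(\jj\omega).
\end{gathered}
\end{equation}
This excludes only countably many $\omega$. Indeed, for fixed $m$ the two sides of the second condition are rational in $\omega$. If they were identical, then $\im\Theta(\jj m^l\omega)=m^l\im\Theta(\jj\omega)$ would be unbounded in $l$, although $\Theta$ is strictly proper.

\emph{Step 4: unfreezing.} Let $X$ be the space of real $2\pi/\omega$-periodic $W^{1,2}$ functions with zero mean, and let $P_0$ remove the mean of a signal. Regard $H$ and $s^{-1}$ as bounded Fourier multipliers on $X$. Consider the equations
\begin{equation}\label{eq:ift}
\begin{gathered}
y_p-\Lambda HP_0u_p=0,\qquad Cy_q-s^{-1}P_0u_q=0,\\
y_i-\delta s^{-1}P_0u_i=0\qquad(i=1,2,3),
\end{gathered}
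\end{equation}
which do not involve $\beta$. The unknowns are $y\in X^5$ and $(\chi,C)$, with the first harmonic of $y_p$ fixed as $\cos\omega t$. Near the solution of Step 3 we have $|y_p-y_i|<2$, so the left sides define a $C^1$ map into $X^5$.

At that solution, with $\delta=0$, the derivative is block triangular, and its block for $(y_1,y_2,y_3)$ is the identity. The other block acts on each harmonic separately. For $m\ge2$ and $s=\jj m\omega$, it is
\[
\begin{pmatrix}1+\frac32\Lambda H(s)&\frac32\Lambda H(s)\\[2pt] \frac3{2s}&C+\frac{3\chi-3/2}s\end{pmatrix}.
\]
Its determinant is $s^{-1}(1+\frac32\Lambda H)(Cs+3\chi-\frac32-\frac32\Theta)$, which is nonzero by~\eqref{eq:tune} and~\eqref{eq:nonres}. The matrices tend to $\operatorname{diag}(1,C)$, so their inverses are uniformly bounded.

On the first harmonic, the first equation determines the variation of $y_q$, because $H(\jj\omega)\ne0$. The real variations $(\chi',C')$ enter the second equation as $C'+3\chi'/(\jj\omega)$ times the nonzero first harmonic of $y_q$. So they too are uniquely determined, for any right side.

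The derivative is therefore invertible, and the implicit function theorem solves~\eqref{eq:ift} for small $\delta>0$. Let $\beta_i$ be the time average of $\epsilon g_i(y_p-y_i)$. Then $u_1,u_2,u_3$ and $u_q$ have zero mean, and so does $u_p$, since the inputs sum to zero. We thus have a periodic solution of the circuit.

By~\eqref{eq:g}, $\beta\to0$ as $\delta\to0$. For small $\delta$, we therefore have $(\chi,\beta)\in\mathcal U$. Along the solution, the six path tensions stay in $(-3/2,3/2)$ and $z$ stays in $(-3,3)$.

\emph{Step 5: recentering.} Let $y^*$ be the static state at $z_0$, normalized by $y_p^*=0$. Its tension is $\zeta^*$, and its flow satisfies $E\mu^*=0$ because $\Delta(z_0)=0$. If $F_k$ denotes the function on edge $k$ from Step 2, define
\[
\psi_k(x)=\Lambda\big(F_k(\zeta_k^*+x)-\mu_k^*\big)\qquad(x\ge0),
\]
and extend it to an odd function. The edge $(p,q)$ becomes $-\frac32\Lambda x$, and the other edges have slopes between positive constants. For $z\ge0$ we have $\bar\psi_{pq}(z)+\psi_{\hat k}(z)=\Lambda\Delta(z_0+z)$. By~\eqref{eq:delta} and oddness, the test~\eqref{eq:test} holds.

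All tensions of $y(t)-y^*$ are positive, so in the new network this signal produces the input $\Lambda u(t)$. It is therefore a periodic solution with $H$ at $p$, the integrator $1/(\Lambda Cs)$ at $q$, and $\delta/(\Lambda s)$ at the other nodes. Its tension is nonconstant.
\end{IEEEproof}

\begin{remark}
The node $H(s)=1/s+10s/(s+1)^2$ is damped passive, but $\im H(\jj/2)=2/5$. One copy of it among integrators can thus defeat the equivalent edge test. In contrast, the damped second-order node $1/(s(s+1))$ is not passive, but it is strictly NI and always respects the test.
\end{remark}

\section{Examples}\label{sec:examples}
We first compute both thresholds exactly on a triangle.

\begin{example}
Join $p$ to $q$ by the negative edge $-\kappa z$, with $\kappa>0$, and by a path of two odd edges given for $x\ge0$ by
\[
\psi_1(x)=\min\{x,\tfrac{x+2}3\},\qquad\psi_2(x)=\max\{\tfrac x3,x-2\}.
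\]
Since $\psi_1^{-1}(\mu)+\psi_2^{-1}(\mu)=4\mu$, we have $\bar\psi_{pq}(z)=z/4$. By Proposition~\ref{pr:ni} and Lemma~\ref{le:static}, single integrators agree exactly when $\kappa<1/4$.

We claim that $\Pw_>\ge\frac29z^2$. By oddness it suffices to consider $\zeta_1,\zeta_2\ge0$ with $z=\zeta_1+\zeta_2$. If $\zeta_1\le1$, then $\Pw_>\ge\zeta_1^2+\zeta_2^2/3\ge z^2/4$. If $\zeta_1\ge1$, then $9\Pw_>-2z^2$ equals
\[
\begin{cases}(\zeta_1-\zeta_2)^2+2\zeta_1(3-\zeta_2),&\zeta_2\le3,\\
(\zeta_1-2\zeta_2+3)^2+3(\zeta_2-3)(\zeta_2+1),&\zeta_2\ge3.\end{cases}
\]
This is nonnegative, and it vanishes at $\zeta_1=\zeta_2=3$. By Theorem~\ref{th:linear}, agreement holds for all damped passive integrating nodes exactly when $\kappa\le2/9$. For $2/9<\kappa<1/4$, some of them sustain an oscillation.

A linear path of resistance $4$ has the same equivalent edge function, yet it tolerates every $\kappa<1/4$ with all these nodes. So no criterion based only on $\bar\psi_{pq}$ and $\psi_{\hat k}$ can be exact for passive nodes.
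\end{example}

\begin{example}
The positive edges of the eleven-node network simulated in~\cite{Chen2020} are power laws with exponents in $[0.2,0.8]$. For this class, $\varphi(r)=\min\{|r|^{1.2},|r|^{1.8}\}$. The maximum of $\lambda r-|r|^{1+\alpha}$ is $\alpha(\lambda/(1+\alpha))^{1+1/\alpha}$. For $\lambda=1.36$ this is below $0.43$ at both $\alpha=0.2$ and $\alpha=0.8$. Hence $\rho>0.93$. By Corollary~\ref{co:margin}, that network tolerates any negative edge with $|\psi_{\hat k}|\le0.93\,|\bar\psi_{pq}|$, for all nodes satisfying Assumption~\ref{as:node}.
\end{example}

\section{Concluding Remarks}\label{sec:conclusion}
Effective resistance has two nonlinear successors. The equivalent edge function, obtained from the cocontent, gives the right test for negative imaginary nodes. The power-equivalent edge function gives the right test for passive nodes, and under Assumption~\ref{as:edge} this remains so when only linear nodes are allowed. Among classes of odd monotone edges, the two functions always coincide only for a common power law.

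Some questions remain open. Theorem~\ref{th:meip} does not decide the boundary case in which the power is nonnegative but vanishes outside the agreement space. We do not know whether Theorem~\ref{th:linear} holds without oddness, nor the exact threshold for linear nodes of a fixed order. We have not shown that the constructed oscillations are attracting. Dynamic edges, the other extension proposed in~\cite{Chen2020}, are not treated here.

\end{document}
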